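# EXACT CONVERGENCE CONDITIONS ON THE FREE VECTOR OF A THREE-TERM CONJUGATE GRADIENT-TYPE ALGORITHM FOR MONOTONE EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The three-term projection algorithm of Sabi'u and Shah contains a free vector $p_k$, and its convergence is known for $p_k=F(x_k)$. We determine how far this choice can be relaxed. Suppose that the absolute cosine of the angle between $p_k$ and $F(x_k)$ is at least $c_k$ for all large $k$. This guarantees convergence on every solvable Lipschitz monotone equation if and only if $\sum c_k^{4/3}=\infty$. For a single nonsingular monotone linear system whose matrix is not a multiple of the identity, the exact condition is $\sum c_k^{4/3}=\infty$ if there is a purely imaginary eigenvalue, and $\sum c_k^{2/3}=\infty$ otherwise. The criteria extend to lower bounds on a variable denominator safeguard. Finally, the standard choice $p_k=F(x_k)-F(x_{k-1})$ can converge to a non-solution, even for the gradient of a convex function of two variables.

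**Mathematics Subject Classification.** 90C30, 65H10, 47H05.

**Keywords.** Monotone equations, three-term conjugate gradient method, angle condition, counterexample.

## 1. Introduction

We study the equation

$$F(x)=0, \tag{1.1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is monotone and Lipschitz continuous. For large $n$, a common approach combines a conjugate gradient (CG) direction with the hyperplane projection of Solodov and Svaiter [12]. We write $F_k=F(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=F_{k+1}-F_k$.

Narushima, Yabe and Ford [10] introduced the directions

$$d_0=-F_0,\qquad d_k=-F_k+\beta_ku_k,\qquad u_k=d_{k-1}-\frac{F_k^Td_{k-1}}{F_k^Tp_k}\,p_k, \tag{1.2}$$

with $d_k=-F_k$ when $F_k^Tp_k=0$. Every scalar $\beta_k$ and every vector $p_k$ give

$$F_k^Td_k=-\|F_k\|^2. \tag{1.3}$$

The two standard choices in [10] are $p_k=F_k$ and $p_k=y_{k-1}$. Li and Li [9] proved convergence of the corresponding projection methods with the Polak–Ribière–Polyak parameter. For $p_k=y_{k-1}$, the numerator of that parameter cancels the divisor $F_k^Tp_k$. Sugiki *et al.* [13] arranged a similar cancellation for secant-based parameters in unconstrained optimization.

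Sabi'u and Shah [11] derived two parameters $\beta_k$ for a general $p_k$. They used the Dai–Liao condition [6], the choices of Babaie-Kafaki and Ghanbari [1] and the safeguard of Kobayashi *et al.* [8]. They proved convergence for $p_k=F_k$ by showing that the directions are bounded whenever the residuals stay away from zero. For related methods, recent work weakens the assumptions on $F$, see for example [7]. We know of no earlier necessary and sufficient condition on the free vector of a projection method.

Our aim is to find the exact range of the convergence theorem of [11]. Assume that (1.1) is solvable and that the absolute cosine between $p_k$ and $F_k$ is eventually at least $c_k$. With the safeguard of [11], we prove the following.

- If $\sum c_k^{4/3}=\infty$, every run converges to a solution.
- If $\sum c_k^{4/3}<\infty$ but $\sum c_k^{2/3}=\infty$, a failing run exists exactly when $F$ is a rotation field on some two-dimensional disc.
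- If $\sum c_k^{2/3}<\infty$, a run can converge to a non-solution on every problem that has a bounded solution set and a starting point that is regular in the sense of Section 4.

Thus $c_k=k^{-3/4}$ is safe for the whole class, and no faster power is. We also show that the fixed rule $p_k=y_{k-1}$ can fail, whereas $p_k=y_{k-1}+\mu s_{k-1}$ converges for every $\mu>0$.

These criteria resemble Zoutendijk's condition [14], which concerns the angle of the search direction itself. The distinction between sums and sums of squares of step lengths is familiar from the proximal point theory of Brézis and Lions [3]. Our treatment of limit sets uses ideas of Dafermos and Slemrod [5] and of Benaïm and Hirsch [2]. The new ingredients are the two-step estimate (3.4) and the constructions in Section 4.

Section 2 states the algorithm, Section 3 proves the sufficient conditions, Section 4 gives the counterexamples, and Section 5 concludes.

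## 2. Three-term conjugate gradient-type algorithm

Let $t_k$ be either of the two parameters used in [11],

$$t_k^1=\frac{\|y_{k-1}\|}{\|s_{k-1}\|},\qquad t_k^2=\frac{y_{k-1}^Ts_{k-1}}{\|s_{k-1}\|^2}+\frac{\|y_{k-1}\|}{\|s_{k-1}\|}.$$

All our results hold for both. Since $|t_k|\le2\|y_{k-1}\|/\|s_{k-1}\|$, we have

$$N_k:=F_k^T(y_{k-1}-t_ks_{k-1}),\qquad |N_k|\le3\|F_k\|\|y_{k-1}\|. \tag{2.1}$$

The quantity $Q_k=(F_{k-1}^Tp_k)(F_k^Td_{k-1})/(F_k^Tp_k)$ of [11] satisfies $\|F_{k-1}\|^2+Q_k=y_{k-1}^Tu_k$, by (1.3) and $F_k^Tu_k=0$. Hence formulas (2.6)–(2.9) of [11] are the case $\sigma_k=\xi_0$ of

$$\beta_k=\frac{N_k}{\max\{y_{k-1}^Tu_k,\ \sigma_k\|F_{k-1}\|^2\}}. \tag{2.2}$$

We allow the safeguard $\sigma_k$ to vary. Our assumptions are:

(i) $(F(x)-F(z))^T(x-z)\ge0$ for all $x,z$.

(ii) $\|F(x)-F(z)\|\le L\|x-z\|$ for all $x,z$.

(iii) Equation (1.1) has a solution.

**Algorithm 2.1.**

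**Step 0.** Choose $x_0\in\mathbb R^n$, $\gamma,\xi_0\in(0,1)$ and $\tau,\delta>0$. Set $k=0$.

**Step 1.** Stop if $F_k=0$.

**Step 2.** For $k\ge1$ choose $p_k\in\mathbb R^n$ and $\sigma_k\in(0,\xi_0]$. Compute $d_k$ from (1.2) and (2.2).

**Step 3.** Let $\alpha_k$ be the largest $\alpha\in\{\tau\gamma^j:j\ge0\}$ such that

$$-F(x_k+\alpha d_k)^Td_k\ge\delta\alpha\|F(x_k+\alpha d_k)\|\|d_k\|^2. \tag{2.3}$$

**Step 4.** Set $w_k=x_k+\alpha_kd_k$. Stop if $F(w_k)=0$.

**Step 5.** Set $x_{k+1}=x_k-\lambda_kF(w_k)$, where $\lambda_k=F(w_k)^T(x_k-w_k)/\|F(w_k)\|^2$.

**Step 6.** Increase $k$ by one and return to Step 1.

A run *fails* if it is infinite and does not converge to a solution. Put

$$\chi_k=\frac{|F_k^Tp_k|}{\|F_k\|\|p_k\|},$$

with $\chi_k=0$ if $p_k=0$. Fix sequences $c_k\in(0,1]$ and $a_k\in(0,\xi_0]$, which need not be monotone. A run is *admissible* if

$$\chi_k\ge c_k\quad\text{and}\quad\sigma_k\ge a_k \tag{2.4}$$

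for all sufficiently large $k$. The criteria depend only on

$$m_k=\min\{a_k,\ (a_kc_k)^{2/3}\}. \tag{2.5}$$

The safeguard of [11] corresponds to $a_k=\xi_0$, and then $\xi_0c_k^{2/3}\le m_k\le c_k^{2/3}$.

We say that $F$ *has a rotation* if there are a solution $x^*$, a two-dimensional subspace $\Pi$ and $\omega>0$ such that

$$F(x^*+z)=\omega Jz\qquad\text{for all sufficiently small }z\in\Pi,$$

where $J$ is a rotation of $\Pi$ through a right angle. A strictly monotone map has no rotation. Neither has a gradient, because its circulation around a circle is zero.

## 3. Convergence analysis

Below, $C$ denotes positive constants independent of $k$, and $\asymp$ denotes equality up to such constants. If $F(w_k)\ne0$, then (2.3) and the Cauchy–Schwarz inequality give

$$\|w_k-x_k\|\le\frac1\delta,\qquad \|s_k\|=\frac{-\alpha_kF(w_k)^Td_k}{\|F(w_k)\|}\ge\delta\|w_k-x_k\|^2>0. \tag{3.1}$$

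**Lemma 3.1** ([12]). *Under (i), every solution $x^*$ satisfies*

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-\|s_k\|^2. \tag{3.2}$$

*Proof.* The right side minus the left side equals $2\lambda_kF(w_k)^T(w_k-x^*)\ge0$. □

**Lemma 3.2.** *Under (i) and (ii), Step 3 terminates. If $0<\theta\le\|F_k\|\le\kappa$ and $\|F(w_k)\|\ge\theta$, then*

$$\alpha_k\asymp\lambda_k\asymp\|s_k\|\asymp\|d_k\|^{-2}, \tag{3.3}$$

*with constants depending only on $\theta,\kappa,L,\tau,\gamma,\delta$.*

*Proof.* By (1.3), $\|d_k\|\ge\|F_k\|$. Suppose that $\alpha\|d_k\|^2(L+2\delta\|F_k\|)\le\|F_k\|^2$. Then $\|F(x_k+\alpha d_k)\|\le2\|F_k\|$ and

$$-F(x_k+\alpha d_k)^Td_k\ge\|F_k\|^2-L\alpha\|d_k\|^2\ge2\delta\alpha\|F_k\|\|d_k\|^2.$$

So (2.3) holds. Step 3 therefore terminates, and

$$\alpha_k\ge\min\Big\{\tau,\frac{\gamma}{L+2\delta\kappa}\Big\}\frac{\theta^2}{\|d_k\|^2}.$$

Monotonicity gives $-F(w_k)^Td_k\le\|F_k\|^2$. Hence (2.3) yields $\alpha_k\le\kappa^2/(\delta\theta\|d_k\|^2)$, and (3.1) yields

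$$\delta\alpha_k^2\|d_k\|^2\le\|s_k\|\le\alpha_k\kappa^2/\theta.$$

Finally, $\lambda_k=\|s_k\|/\|F(w_k)\|$ and $\theta\le\|F(w_k)\|\le\kappa+L/\delta$. □

A long direction thus produces a short step, which limits the length of the next direction. The following lemma makes this quantitative.

**Lemma 3.3.** *Assume (i)–(iii). In a failing run, $\{x_k\}$ is bounded, $\inf_k\|F_k\|>0$, $w_k-x_k\to0$ and $\lambda_k\to0$. If the run is also admissible, then for all large $k$,*

$$\|s_{k-1}\|+\|s_k\|\ge m_k/C. \tag{3.4}$$

*Proof.* By (3.2), $\{x_k\}$ is bounded and $s_k\to0$. If a cluster point were a solution, (3.2) would force the whole sequence to converge to it. Hence $\inf_k\|F_k\|>0$. By (3.1), $w_k-x_k\to0$. So (3.3) holds for large $k$, and consequently $\lambda_k\to0$ and $\|d_k\|\to\infty$.

Now let the run be admissible and $k$ large. By (3.3),

$$|F_k^Td_{k-1}|\le\|F_{k-1}\|^2+L\|s_{k-1}\|\|d_{k-1}\|\le C.$$

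Therefore $\|u_k\|\le\|d_{k-1}\|+C/c_k$. From (2.1), (2.2) and (3.3) we get $|\beta_k|\le C/(a_k\|d_{k-1}\|^2)$. Since $\|F_k\|\le\|d_k\|/2$ eventually,

$$\|d_k\|\le\frac{C}{a_k\|d_{k-1}\|}+\frac{C}{a_kc_k\|d_{k-1}\|^2}.$$

With $M=\min\{\|d_{k-1}\|,\|d_k\|\}$, this implies

$$1\le\frac{C}{m_kM^2}+\frac{C}{(m_kM^2)^{3/2}}.$$

So $m_kM^2$ is bounded, and (3.3) gives (3.4). □

Let $\Phi_t$ be the flow of $\dot x=-F(x)$. By (i), $\Phi_t$ is nonexpansive for $t\ge0$. The next lemma is a finite-dimensional consequence of the structure theory in [5], and we include a proof.

**Lemma 3.4.** *Assume (i) and (ii). Let $K$ be a nonempty compact set containing no solution, with $\Phi_t(K)\subset K$ for all $t\ge0$. Then $F$ has a rotation.*

*Proof.* Let $\Omega\subset K$ be the limit set of a trajectory in $K$. It is nonempty and compact, and $\Phi_t(\Omega)=\Omega$. A nonexpansive map of a compact metric space onto itself is an isometry [4, Sect. 1.6], so $\Phi_t$ is isometric on $\Omega$.

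For a convex combination $z=\sum\pi_iz_i$ of points of $\Omega$,

$$\begin{aligned}\Big\|\Phi_tz-\sum_i\pi_i\Phi_tz_i\Big\|^2&=\sum_i\pi_i\|\Phi_tz-\Phi_tz_i\|^2-\frac12\sum_{i,j}\pi_i\pi_j\|\Phi_tz_i-\Phi_tz_j\|^2\\&\le\sum_i\pi_i\|z-z_i\|^2-\frac12\sum_{i,j}\pi_i\pi_j\|z_i-z_j\|^2=0.\end{aligned}$$

Thus $\Phi_t$ is an affine isometry of $D=\operatorname{conv}\Omega$ onto itself. It fixes the centroid $x^*$ of $D$, which lies in the relative interior of $D$.

Differentiation at $t=0$ gives $F(x)=S(x-x^*)$ on $D$, where $S$ is a skew-symmetric operator on $\operatorname{span}(D-x^*)$. Since $\Omega$ contains no solution, $S\ne0$. Hence $S=\omega J$ on some invariant plane, with $\omega>0$. □

In particular, $F$ has a rotation exactly when its flow has a nonconstant periodic orbit.

**Theorem 3.5.** *Assume (i)–(iii).*

(a) *If $\sum m_k^2=\infty$, no admissible run fails.*

(b) *If $\sum m_k=\infty$ and $F$ has no rotation, no admissible run fails.*

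*Proof.* Consider a failing admissible run. By (3.2), $\sum\|s_k\|^2<\infty$. Then (3.4) gives $\sum m_k^2<\infty$, which proves (a).

If $\sum m_k=\infty$, then (3.3) and (3.4) give $\sum\lambda_k=\infty$. By Lemma 3.3, the set $K$ of cluster points of $\{x_k\}$ is nonempty, compact and contains no solution. Moreover,

$$\|x_{k+1}-\Phi_{\lambda_k}(x_k)\|\le L\lambda_k\|w_k-x_k\|+C\lambda_k^2=o(\lambda_k).$$

Let $x_{k_i}\to z\in K$ and $t>0$. Choose $l_i$ so that $T_i=\sum_{k_i\le k<l_i}\lambda_k\to t$. Since the flow is nonexpansive, adding the one-step errors gives $\|x_{l_i}-\Phi_{T_i}(x_{k_i})\|\to0$. Hence $\Phi_t(z)\in K$. By Lemma 3.4, $F$ has a rotation, which proves (b). □

**Corollary 3.6.** *Assume (i)–(iii) and let $\sigma_k=\xi_0$. No run fails under any of the rules*

$$p_k=F_k,\qquad p_k=F_{k-1},\qquad p_k=s_{k-1},\qquad p_k=y_{k-1}+\mu s_{k-1}\quad(\mu>0).$$

*If $F$ is strongly monotone, the same holds for $p_k=y_{k-1}$.*

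*Proof.* In a failing run, Lemma 3.3 shows that the angles between $F_k$, $F_{k-1}$ and $-s_{k-1}=\lambda_{k-1}F(w_{k-1})$ tend to zero. So $\chi_k\to1$ for the first three rules. In the other two cases, $p_k^Ts_{k-1}\ge\|s_{k-1}\|^2/C$ and $\|p_k\|\le C\|s_{k-1}\|$, so $\liminf\chi_k>0$. Theorem 3.5(a), with constant $c_k$, gives a contradiction. □

## 4. Counterexamples

The parameters $\tau,\gamma,\delta,\xi_0$ are arbitrary throughout this section. When $a_k=\xi_0$ for all $k$, every run constructed here uses $\sigma_k=\xi_0$ at every iteration.

Let $P_k$ be the orthogonal projector onto $F_k^\perp$, and put $b_k=-F_k^Td_{k-1}/\|F_k\|$. The choice $p_k=F_k/\|F_k\|+q$ with $q\perp F_k$ gives

$$u_k=P_kd_{k-1}+b_kq,\qquad \chi_k\ge\frac1{1+\|q\|}. \tag{4.1}$$

**Lemma 4.1.** *Let $e$ be a unit vector orthogonal to $F_k$, and let $r\ge1$.*

(a) *If $b_k\ne0$, $N_k\ne0$ and $N_k\,y_{k-1}^Te\le0$, then some $p_k$, with $\sigma_k=\xi_0$, gives $d_k=-F_k+re$.*

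(b) *Let $\nu\in(0,1]$ and $r'\ge2/(\nu\xi_0)$. Suppose that $P_kd_{k-1}=Re$ and*

$$\frac{r'}2\le R\le2r',\qquad y_{k-1}^Te\le0,\qquad b_k\ge\nu,\qquad \nu\le\frac{r'^2N_k}{\|F_{k-1}\|^2}\le\frac1\nu. \tag{4.2}$$

*If $\max\{r,r'\}\le\frac\nu2m_k^{-1/2}$, then $d_k=-F_k+re$ can be obtained subject to (2.4).*

*Proof.* (a) By (4.1) we can arrange $u_k=r\xi_0\|F_{k-1}\|^2e/N_k$. Then $y_{k-1}^Tu_k\le0$, so $\beta_ku_k=re$.

(b) Take $q=he$ with $0\le h\le1/c_k-1$, and $a_k\le\sigma_k\le\xi_0$. Then (2.4) holds, $y_{k-1}^Tu_k\le0$, and

$$\beta_ku_k=\frac{N_k(R+hb_k)}{\sigma_k\|F_{k-1}\|^2}\,e.$$

At $(h,\sigma_k)=(0,\xi_0)$, the coefficient of $e$ is at most $2/(\nu\xi_0r')\le1$. At $(1/c_k-1,a_k)$, we have $R+hb_k\ge\max\{r'/2,\nu/c_k\}$, so the coefficient is at least

$$\max\Big\{\frac{\nu}{2a_kr'},\ \frac{\nu^2}{a_kc_kr'^2}\Big\}\ge m_k^{-1/2}\ge r.$$

Here we use the first entry if $m_k=a_k$, and the second if $m_k^{3/2}=a_kc_k$. The intermediate value theorem completes the proof. □

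Suppose that $\sum m_k^\ell<\infty$, where $\ell\in\{1,2\}$. Given $\nu,\eta>0$, there are positive *target lengths* $\bar r_k$ such that

$$\sum_{k\ge1}\bar r_k^{-2\ell}\le\eta,\qquad \bar r_k=\frac\nu2(m_k+m_{k+1})^{-1/2}\quad\text{for all large }k. \tag{4.3}$$

Indeed, we start the formula far enough along the sequence and take the earlier terms large. All the $\bar r_k$ are large when $\eta$ is small.

Condition (4.2) implies the hypotheses of Lemma 4.1(a). We use part (a) at the finitely many initial indices and part (b) afterwards.

**Theorem 4.2.** *Let $F$ satisfy (i) and (ii) and have a rotation. If $\sum m_k^2<\infty$, some admissible run fails.*

*Proof.* Translate $x^*$ to $0$ and identify $\Pi$ with $\mathbb C$, so that $F(z)=i\omega z$ on a disc $|z|\le\varrho$. There is no other solution $w\in\Pi$. Indeed, monotonicity would give $(iz)^Tw\le0$ for every $z$ in the disc, forcing $w=0$.

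Suppose that $0\ne x_k\in\Pi$ and

$$d_k=-F_k+r_ke_k,\qquad e_k=-x_k/|x_k|,\qquad r_k\in\mathbb R.$$

Suppose also that $x_k$ and $w_k$ lie in the disc and that $\alpha_kr_k<|x_k|$. Then

$$w_k=x_k\big(1-\alpha_kr_k/|x_k|-i\alpha_k\omega\big)$$

has argument $\arg x_k-\phi_k$ with $0<\phi_k<\pi/2$. Step 5 projects $x_k$ onto the line $\mathbb Rw_k$. Hence

$$x_{k+1}=x_k\cos\phi_k\exp(-i\phi_k),\qquad s_k=-i\tan\phi_k\,x_{k+1},\qquad y_k=\omega\tan\phi_k\,x_{k+1}.$$

Both choices of $t_{k+1}$ equal $\omega$, and we obtain

$$\begin{gathered}|x_{k+1}|^2=|x_k|^2-\|s_k\|^2,\qquad N_{k+1}=\omega\|F_{k+1}\|\|s_k\|,\qquad y_k^Te_{k+1}<0,\\ P_{k+1}d_k=(r_k\cos\phi_k-\|F_k\|\sin\phi_k)e_{k+1},\qquad b_{k+1}=r_k\sin\phi_k+\|F_{k+1}\|.\end{gathered}\tag{4.4}$$

Choose $x_0\in\Pi$ with $0<|x_0|\le\varrho/(2+\tau\omega)$. Then (4.4) applies at $k=0$ with $r_0=0$, and Lemma 4.1(a) allows any $r_1\ge1$.

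Take (4.3) with $\ell=2$. We construct the run inductively so that $|x_k|\ge|x_1|/2$ and

$$\gamma\bar r_k<r_k\le\bar r_k,\qquad \tau r_k/|x_k|\in\{\gamma^{j+1/2}:j\in\mathbb Z\}.$$

The last condition ensures that every trial point has modulus at least $(1-\sqrt\gamma)|x_k|$. By (3.1), $w_k$ therefore lies in a fixed compact annulus of $\Pi$, on which $\|F\|$ has a positive minimum. Lemma 3.2 gives

$$\|w_k-x_k\|\le C/r_k,\qquad \|s_k\|\asymp r_k^{-2},$$

with constants independent of $\nu$ and of $\eta\le1$.

For small $\eta$, it follows that $\|w_k-x_k\|<|x_1|/2$, so (4.4) applies. Also,

$$|x_{k+1}|^2\ge|x_1|^2-C\eta\ge|x_1|^2/4,$$

and $\sin\phi_k=\|s_k\|/|x_k|$ is uniformly small. Thus (4.4) gives (4.2) at index $k+1$, with $r'=r_k$ and a constant $\nu$ independent of the targets. Fix this $\nu$ first, and then take $\eta$ small enough.

Lemma 4.1 now produces the required $r_{k+1}$, subject to (2.4) for all large $k$. The run is admissible and $\|F_k\|\ge\omega|x_1|/2$ throughout. □

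If also $\sum m_k=\infty$, then (3.4) gives $\sum\phi_k=\infty$, while $\phi_k\to0$. The cluster points of this run then fill a circle.

For the safeguard of [11], the unrestricted initial iterations can be removed by letting the problem depend on $\{c_k\}$.

**Proposition 4.3.** *Let $\sigma_k=\xi_0$ and $\sum c_k^{4/3}<\infty$. For every sufficiently small $\omega>0$, the map $F(x)=\omega Jx$ on $\mathbb R^2$ has a failing run with $\chi_k\ge c_k$ for every $k\ge1$.*

*Proof.* Keep the preceding notation and start with $|x_0|=1/\omega$, so that $\|F_0\|=1$. No trial point is zero, so $\|w_k-x_k\|\le1/\delta$. While $\|F_k\|\ge1/2$, and for small $\omega$, both (4.4) and Lemma 3.2 apply, the latter with $\theta=1/4$ and $\kappa=L=1$. The constants $C$ below are independent of $\omega$ and $\varepsilon$.

For $0<\varepsilon\le1$ put

$$\bar r_k=\varepsilon\Big(\frac{\omega}{c_k+c_{k+1}}\Big)^{1/3},\qquad M_k=\max\{1,\bar r_k\},\qquad M_0=1.$$

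We arrange that $|r_k|\le1$ if $\bar r_k\le1$, and that $r_k=\bar r_k$ otherwise. Suppose that this holds before index $k$. Then $\|d_{k-1}\|\asymp M_{k-1}$ and $N_k\asymp\omega M_{k-1}^{-2}$. The choice $p_k=F_k$ gives $|r_k|\le C\omega\le1$, which settles the first case.

If $\bar r_k>1$, then $c_k<\omega$ and $M_{k-1}\le\varepsilon(\omega/c_k)^{1/3}$. Since $r_{k-1}\ge-1$ and $\sin\phi_{k-1}\le C\omega$, formula (4.4) gives $e_k^Td_{k-1}\ge-2$ and $b_k\ge1/4$.

Take $q=he_k$ in (4.1), and increase $h$ from $0$ to $1/c_k-1$. At the right endpoint, $u_k$ is a positive multiple of $e_k$ with length at least $1/(8c_k)$. There $y_{k-1}^Tu_k<0$, so

$$r_k\ge\frac{\omega}{CM_{k-1}^2c_k}\ge\frac{(\omega/c_k)^{1/3}}{C\varepsilon^2}\ge\bar r_k,$$

once $\varepsilon$ is fixed with $C\varepsilon^3\le1$. Some intermediate $h$ gives $r_k=\bar r_k$.

Finally, the total decrease of $\|F_k\|^2$ is at most $C\omega^2(1+\sum\bar r_k^{-4})=O(\omega^{2/3})$. For small $\omega$, the bound $\|F_k\|\ge1/2$ therefore persists. □

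For problems without a rotation, some nondegeneracy is needed. For example, $F(x)=x$ and $t_k=t_k^1$ give $N_k=0$, so $p_k$ has no effect. Call $x_0$ *regular* if the first iteration, which involves no choices, produces a point $x_1$ such that:

(R1) $F_1^TF_0\ne0$ and $N_1\ne0$;

(R2) $F$ is continuously differentiable near $x_1$, and $F'(x_1)F_1$ is not a multiple of $F_1$;

(R3) $F_1^T(x_1-x^*)>0$ for every solution $x^*$.

**Theorem 4.4.** *Assume (i)–(iii), and let the solution set be bounded. If $\sum m_k<\infty$, then from every regular starting point some admissible run converges to a non-solution.*

*Proof.* Put $B=F'(x_1)$ and $\bar e=P_1BF_1/\|P_1BF_1\|$. We first consider any iteration with

$$\|x_k-x_1\|\le\zeta,\qquad d_k=-F_k+r_ke_k,\qquad r_k\ge1/\zeta, \tag{4.5}$$

where $e_k\perp F_k$ is a unit vector and $\zeta$ is small.

Either $w_k$ is a solution or (3.1) applies. In both cases $\|w_k-x_k\|\le C$. Since $|F_k^T(w_k-x_k)|=\alpha_k\|F_k\|^2\le C/r_k$, we get $|F_1^T(w_k-x_1)|\le C\zeta$. By (R3) and compactness, $\|F(w_k)\|$ is bounded away from zero for small $\zeta$. Lemma 3.2 gives

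$$\lambda_k\asymp\|s_k\|\asymp r_k^{-2},\qquad \|w_k-x_k\|\le C/r_k.$$

Therefore, uniformly over (4.5) as $\zeta\to0$,

$$\frac{s_k}{\lambda_k}\to-F_1,\qquad \frac{y_k}{\lambda_k}\to-BF_1,\qquad b_{k+1}=\frac{\|F_k\|^2-y_k^Td_k}{\|F_{k+1}\|}\to\|F_1\|,$$

and

$$\frac{N_{k+1}}{\lambda_k}\to\begin{cases}\|BF_1\|\|F_1\|-F_1^TBF_1&\text{for }t^1,\\ \|BF_1\|\|F_1\|&\text{for }t^2.\end{cases}\tag{4.6}$$

Both limits are positive by (R2). Also $\bar e^TBF_1>0$. So for small $\zeta$ we have $y_k^Te<0$ whenever $\|e-\bar e\|\le\zeta$.

Next, $P_{k+1}d_k=r_kP_{k+1}e_k+P_{k+1}y_k$ and $F_{k+1}^Te_k=y_k^Te_k$. Hence

$$\|P_{k+1}d_k/r_k-e_k\|\le C\|s_k\|. \tag{4.7}$$

We can therefore fix $\zeta$ and $\nu$ with the following property. Whenever (4.5) holds and $e=P_{k+1}d_k/\|P_{k+1}d_k\|$ is within $\zeta$ of $\bar e$, condition (4.2) holds at index $k+1$ with $r'=r_k$.

Now take (4.3) with $\ell=1$, and construct directions with $r_k=\bar r_k$ as follows.

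- For $k=1$, choose a unit vector $e_1\perp F_1$ with $N_1y_0^Te_1\le0$. Lemma 4.1(a) applies by (R1).
- For $k=2$, use Lemma 4.1(a) with $e_2=P_2\bar e/\|P_2\bar e\|$. Here $\|e_2-\bar e\|\le C\|s_1\|$.
- For $k\ge3$, use Lemma 4.1 with $e_k=P_kd_{k-1}/\|P_kd_{k-1}\|$.

By (4.7), at every stage $k\ge2$,

$$\|x_k-x_1\|+\|e_k-\bar e\|\le C\sum_{j<k}\bar r_j^{-2}\le C\eta.$$

For small $\eta$, all the required hypotheses therefore persist. The run is admissible and $\sum\|s_k\|<\infty$. Its limit lies within $\zeta$ of $x_1$, where $F$ does not vanish. □

**Corollary 4.5.** *Let $F(x)=A(x-x^*)$, where $A$ is nonsingular, monotone and not a multiple of the identity.*

(a) *If $A$ has a purely imaginary eigenvalue, then no admissible run fails if and only if $\sum m_k^2=\infty$.*

(b) *Otherwise, no admissible run fails if and only if $\sum m_k=\infty$.*

*Proof.* The flow has a nonconstant periodic orbit exactly in case (a). By Lemma 3.4 and Theorems 3.5, 4.2 and 4.4, it remains to find a regular starting point in case (b).

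There $A$ is not skew-symmetric, so we can choose $z$ with $z^TAz>0$ that is not an eigenvector. Take $x_0=x^*+Tz$. No trial point of the first iteration is a solution, so $\|s_0\|\le\|w_0-x_0\|\le1/\delta$.

As $T\to\infty$, we have $(x_1-x^*)/T\to z$, while $F_0/T$, $F(w_0)/T$ and $F_1/T$ tend to $Az$. The computation in (4.6) shows that $N_1/(\lambda_0T^2)$ has a positive limit. So (R1)–(R3) hold for large $T$. □

Case (b) includes the positive definite test problem 4.8 of [11] for every $n\ge2$. Table 1 lists some special cases.

**Table 1.** Necessary and sufficient conditions in Corollary 4.5, with $a,b\ge0$. The first column of conditions is also exact for the whole class (i)–(iii).

| Bounds in (2.4) | Imaginary eigenvalue | No imaginary eigenvalue |
|---|---|---|
| $a_k=\xi_0$ | $\sum c_k^{4/3}=\infty$ | $\sum c_k^{2/3}=\infty$ |
| $c_k=1$ | $\sum a_k^2=\infty$ | $\sum a_k=\infty$ |
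| $a_k=\xi_0k^{-a}$, $c_k=k^{-b}$ | $a\le\frac12$ and $a+b\le\frac34$ | $a\le1$ and $a+b\le\frac32$ |

So far, the free vectors have been chosen adversarially. The last example uses a fixed rule at every iteration.

**Theorem 4.6.** *Let $p_k=y_{k-1}$ and $\sigma_k=\xi_0$ for all $k\ge1$. There is a separable convex $C^2$ function on $\mathbb R^2$, with a unique minimizer and a Lipschitz gradient $F$, such that the run from $x_0=0$ converges and satisfies $\|F_k\|\ge1$ for all $k$.*

*Proof.* We first construct a map $F(u,v)=(1,g(v))$, and alter its first component at the end. Let $0<g_0<\eta\le\xi_0/8$ be chosen below, and put

$$g_k=2^{-k}g_{k-1},\qquad \alpha_*=\min\Big\{\tau,\frac\gamma{2\delta}\Big\},\qquad L=2\max\{1,1/\alpha_*\}.$$

To *join* two points of the graph of $g$ means to use an affine rescaling of $3t^2-2t^3$, $0\le t\le1$. Such a piece has zero slope at its ends, and its largest slope is $3/2$ times its mean slope. Write $v_k$ for the second coordinate of $x_k$, and $F(w_k)=(1,G_k)$.

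*The first iteration.* Set $g=\eta$ on $[\eta,\infty)$ and $g=g_1$ on $[-\tau g_0,-\alpha_*g_0/2]$. Join $(-\alpha_*g_0/2,g_1)$ to $(0,g_0)$, and $(0,g_0)$ to $(\eta,\eta)$. All slopes lie in $[0,L]$.

Every trial step $\alpha\le1/(2\delta)$ satisfies (2.3) at $k=0$, so $\alpha_0\ge\alpha_*$ and $G_0=g_1$. Hence

$$\lambda_0=\alpha_0\frac{1+g_0g_1}{1+g_1^2}\in[\alpha_*,2\tau].$$

Thus $v_1=-\lambda_0g_0/2$ lies in the interval where $g=g_1$.

*The directions.* Put $z_1=-\tau g_0$ and $z_k=v_k$ for $k\ge2$. Suppose that $g$ has been defined on $[z_k,\infty)$, is nondecreasing and $L$-Lipschitz, and satisfies $g(v_j)=g_j$ for $j\le k$. Suppose also that all points evaluated so far have second coordinate at least $z_k$. Extend $g$ provisionally by the constant $g_k$.

Write $d_k=(-\mu_k,\rho_k)$, so that $\mu_0=1$, and assume inductively that $1\le\mu_{k-1}\le2$. We have $p_k=(0,-\Delta)$ with $\Delta=g_{k-1}-g_k\in[g_{k-1}/2,g_{k-1}]$. The vector $u_k$ is orthogonal to $F_k$ and has the same first coordinate as $d_{k-1}$. Hence

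$$u_k=\mu_{k-1}(-1,1/g_k),\qquad y_{k-1}^Tu_k<0.$$

Put $G=G_{k-1}\in[0,\eta]$, and let $\iota=0$ for $t^1$ and $\iota=1$ for $t^2$. Since $s_{k-1}=-\lambda_{k-1}(1,G)$,

$$\frac{N_k}{\Delta}=-g_k+(1+g_kG)\Big(\frac1{\sqrt{1+G^2}}+\frac{\iota G}{1+G^2}\Big)\in\Big[\frac12,2\Big].$$

Therefore $g_{k-1}/8\le\beta_k\le2g_{k-1}/\xi_0\le1/2$. From $\mu_k=1+\beta_k\mu_{k-1}$ and $\rho_k=-g_k+\beta_k\mu_{k-1}/g_k$ we obtain

$$1\le\mu_k\le2,\qquad 2^{k-4}\le\rho_k\le2^{k+2}/\xi_0.$$

In particular, all trial points of iteration $k$ have second coordinate above $v_k$, where $g$ is already fixed.

Lemma 3.2 does not require a solution. Applied with $\theta=1$ and $\kappa=2$, it gives

$$4^{-k}/C\le\lambda_k\le C4^{-k},\qquad \alpha_k\rho_k\ge2^{-k}/C. \tag{4.8}$$

From now on $C\ge\max\{1,2\tau\}$ is fixed. It does not depend on $k$, $\eta$ or $g_0$. Since $v_j-v_{j+1}=\lambda_jG_j$,

$$v_j-v_k\le2C\eta4^{-j}\qquad(0\le j\le k). \tag{4.9}$$

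*The next piece of $g$.* Choose an integer $K\ge3$, then $\eta$, and then $g_0$, so that

$$2^K\ge8C,\qquad 128C^2\eta\le1,\qquad (2C+1)\eta\le\frac{2^{-K}}C,\qquad (1+\tau)g_0\le\frac{4^{-K}\eta}C.$$

If $k\le K$, then (4.8) and (4.9) give $v_k+\alpha_k\rho_k\ge\eta$. Thus $G_k=\eta$ and $v_k-v_{k+1}\ge(1+\tau)g_0$.

If $k>K$, they give $v_k+\alpha_k\rho_k\ge v_{k-3}$. Thus $G_k\ge g_{k-3}=8^{k-1}g_k$, and

$$v_k-v_{k+1}\ge\frac{2^k}{8C}\,g_k\ge g_k. \tag{4.10}$$

In both cases $z_k-v_{k+1}\ge g_k$. Join $(v_{k+1},g_{k+1})$ to $(z_k,g_k)$. The new piece has slopes in $[0,3/2]$ and changes no earlier evaluation. This completes the induction.

*The final map.* By (4.8), the iterates converge. Let $\bar v=\lim v_k$. By (4.10), the slopes of the pieces tend to zero. Setting

$$g(v)=1-\sqrt{1+(v-\bar v)^2}\qquad(v\le\bar v)$$

therefore gives a nondecreasing Lipschitz $C^1$ function whose only zero is $\bar v$.

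Every evaluated point has first coordinate at least $-U$, where $U=2C+2\tau$. Define $f(u)=1$ for $u\ge-U$, and $f(u)=2-\sqrt{1+(u+U)^2}$ otherwise. The map $F(u,v)=(f(u),g(v))$ produces the same run. It is the Lipschitz gradient of a separable convex $C^2$ function, and its only zero is $(-U-\sqrt3,\bar v)$. Along the run, $F_k=(1,g_k)$. □

## 5. Conclusion

For solvable Lipschitz monotone equations, the convergence theorem of Sabi'u and Shah extends to all free vectors with absolute cosine at least $c_k$ exactly when $\sum c_k^{4/3}=\infty$. Without a rotation, $\sum c_k^{2/3}=\infty$ suffices. For bounds imposed at all large $k$, this weaker condition is also necessary whenever the solution set is bounded and a regular starting point exists.

The rule $p_k=y_{k-1}$ can fail despite the safeguard. Convergence is restored by adding a fixed positive multiple of $s_{k-1}$, or by reverting to $p_k=F_k$ whenever the absolute cosine falls below $k^{-3/4}$.

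Our necessity results for a vanishing safeguard concern the lower bound $\sigma_k\ge a_k$. We have not determined the exact threshold for a schedule $\sigma_k$ prescribed in advance, with $p_k=F_k$ at every iteration.
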